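# Towards Optimal Policies without an Effect Model: When Bipartite Network Interference Makes Targeting Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best placement of emission controls depends on how strongly each downwind community responds to pollution. Policy learning methods under bipartite network interference (BNI) rely on a correct model for these responses. We ask whether the optimal plant-by-plant policy can be learned from one cross-section when every community has its own arbitrary baseline and slope. Without interference this is impossible, but interference can make it possible. For every interference map and independent treatments, we determine the minimax regret up to a factor depending only on the budget share, and attain it with a saturated form of A-Learning. With $n$ communities and $J$ plants, the best rate over all maps and designs is $\max(n^{-1/4},J^{-1/2})$. For plumes in the plane that decay as $(\text{distance})^{-\gamma}$, the optimal policy is learnable under independent treatments exactly when $1<\gamma\le2$, and we find the sharp rates. If the design can be chosen, the range is exactly $1\le\gamma\le2$.

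## 1 Introduction

Scrubbers on coal-fired power plants protect health far from where they are installed, and a regulator can afford only some of them. Kim et al. (2024) formulate this allocation problem as policy learning under BNI. A known interference map turns the treatments of plants into exposures of communities, and each community responds linearly, with a slope $f_A$ that depends on its covariates. The optimal policy ranks plants by total effect per unit cost. Their A-Learning method allows the baseline model to be wrong, but it needs $f_A$ to be correctly specified.

This need appears unavoidable, since each community is observed once and each plant is seen in one state. Consider, however, a square array of communities. Each receives half its pollution from a plant serving its row and half from a plant serving its column, and scrubbers are assigned by coin flips. Within one row, compare the communities whose *column* plant is scrubbed with those whose column plant is not. The difference estimates half the average slope in that row, which is exactly the effect of scrubbing the *row* plant. Thus the effect of an individual plant can be learned from the treatments of other plants, with no model for the slopes.

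We therefore ask: **which interference maps allow the optimal policy to be learned without any model for $f_A$, and at what rate?**

### 1.1 Related Work

The BNI framework is due to Zigler and Papadogeorgou (2021). Kim et al. (2024) study policy learning in it, building on Robins (2004), and Kim et al. (2026) add fairness requirements. Other work controls regret by limiting the complexity of the policy class, either without interference (Kitagawa and Tetenov, 2018) or with it (Zhang and Imai, 2024; Viviano, 2025; Ananth, 2026). Wang et al. (2026) learn unit-level allocations from repeated rounds. We have one round, and we compete with an oracle that knows every slope and may choose any affordable allocation. Without interference, negative results for such an oracle are well known (Stoye, 2009).

Two papers are closest methodologically. Harshaw et al. (2023) use our outcome model. They construct unbiased but noisy estimates of each slope, and prove that their average is consistent on sparse graphs. Borusyak et al. (2026) study a common slope under errors with constrained second moments. They show that the best recentered instrument uses generalized least squares weights for a least favorable error covariance, and our matrix $S$ below plays the same role. Both papers target a scalar, as do the minimax analyses of Kandiros et al. (2026) and Karwa and Airoldi (2026). Our problem involves all $J$ total effects, and its behavior is different. For example, faster spatial decay helps in estimating a global effect (Leung, 2022), whereas here it eventually makes learning impossible.

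From a theoretical standpoint, we match linear estimators with least favorable problems by convex duality, following Donoho (1994) and the Gaussian-prior argument of Juditsky and Nemirovski (2018). In our setting the observation operator is random and the baseline is adversarial. The array example resembles the two-sided designs of Bajari et al. (2023). Our last result draws a spatial scale at random, a device used for prediction by Drucker (2013). Random clusterings appear in Ugander and Yin (2023), and Gao and Xu (2026) remove dominant exposure directions from an instrument, as our local differencing does.

### 1.2 Contributions and Organization

Section 2 characterizes the minimax regret for every interference map and gives a rule attaining it, with known or estimated propensity scores. To our knowledge, this is the first such characterization for unit-level allocation from one cross-section with unrestricted slopes. Section 3 finds the best rate that any map can offer, and proves a trade-off between targeting and estimating an average effect. Section 4 treats power-law pollution transport. Section 5 discusses limitations. All proofs are in Appendix A.

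## 2 Methods

### 2.1 Setup and Objective

#### 2.1.1 Setup and Notation

There are $J$ intervention units (plants) with treatments $A\in\{0,1\}^J$, and $n$ outcome units (communities) with outcomes $Y\in\mathbb R^n$. Smaller outcomes are better. For the interference map $\mathbf H$ of Kim et al. (2024), put $W=\mathbf H/J$, with columns $w_j$. The exposure vector is $\bar A=WA$. The entries of $W$ are known and nonnegative, and units are chosen so that each row sums to at most one.

We condition on all covariates and call the law of $A$ the *design*. Write
$$e=\mathbb EA,\qquad x=W(A-e),\qquad G=\mathbb E\,xx^\top .$$
The entrywise product is $\circ$, the Euclidean norm is $\|\cdot\|$, and $\|v\|_n=\|v\|/\sqrt n$.

**Modeling Assumption**

**(O1)** *Unrestricted linear responses:* $Y=a+b\circ\bar A+\epsilon$, where $a,b\in\mathbb R^n$ are fixed, $\epsilon$ is independent of $A$, $\|b\|_n\le1$, and $\mathbb E\|a+\epsilon\|_n^2\le1$.

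Here $a_i=f_0(\mathbf X_i^{out})$ and $b_i=f_A(\mathbf X_i^{out})$ in the notation of Kim et al. (2024). Only their mean squares are bounded, and the errors may be arbitrarily dependent.

**Cost Assumption**

**(C1)** *Budget share:* The costs $c_j\ge0$ and budget $C$ are known, and $C\ge\kappa\sum_jc_j$ for some $\kappa\in(0,1]$.

We assume (O1) and (C1) throughout. The next two assumptions apply only where stated.

**Design Assumptions**

**(D1)** *Independence:* The $A_j$ are independent, with $0<e_j<1$.

**(D2)** *Overlap:* $\eta\le e_j\le1-\eta$ for all $j$ and some $\eta>0$.

#### 2.1.2 Objective

Let $\tau=W^\top b/n$, so that $n\tau_j$ is the $\texttt{TotalEffect}_j$ of Kim et al. (2024). Treating each plant $j$ with probability $\pi_j$ changes the mean outcome by $\tau^\top\pi$. The feasible policies are $\Pi=\{\pi\in[0,1]^J:c^\top\pi\le C\}$. The minimax regret is
$$\mathcal R=\inf_{\hat\pi}\ \sup_{\text{(O1)}}\ \mathbb E\Big[\tau^\top\hat\pi-\min_{\pi\in\Pi}\tau^\top\pi\Big].$$
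The infimum is over all possibly randomized rules that map $(A,Y)$ into $\Pi$. Always $\mathcal R\le1$. We call the optimal policy *learnable* along a sequence of problems with fixed $\kappa$ if $\mathcal R\to0$.

Given an estimate $\hat\tau$, the *plug-in policy* minimizes $\hat\tau^\top\pi$ over $\Pi$, which is a fractional knapsack problem. If $\pi^*$ is optimal, then
$$\tau^\top(\hat\pi-\pi^*)\le(\tau-\hat\tau)^\top(\hat\pi-\pi^*)\le\|\hat\tau-\tau\|_1.\tag{1}$$

### 2.2 Saturated A-Learning

Let $\mathcal K$ be the set of symmetric $n\times n$ matrices $S\succeq I$ with $\operatorname{tr}S\le2n$. Put $F_S=S^{-1}\circ G$, so that
$$u^\top F_Su=\mathbb E\big[(u\circ x)^\top S^{-1}(u\circ x)\big].\tag{2}$$
This is the information about the slopes when the baseline acts as Gaussian noise with covariance $S$. Define
$$\Psi=\max_{S,T\in\mathcal K}\ \frac1n\sum_{j=1}^J\sqrt{w_j^\top(T^{-1}+F_S)^{-1}w_j}.\tag{3}$$
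By Lemma 1 in the appendix, this is a concave maximization problem. It depends only on the map and the design, so it can be solved before outcomes are collected.

**Estimation.** Let $(S,T)$ attain (3), and set
$$\hat b=(T^{-1}+F_S)^{-1}\big(x\circ S^{-1}Y\big),\qquad\hat\tau=W^\top\hat b/n.\tag{4}$$
To interpret (4), give each community its own slope in the A-Learning equations, weight by $S^{-1}$, and add a ridge penalty. This gives $x\circ S^{-1}(Y-b\circ\bar A)=T^{-1}b$. Replacing the random coefficient of $b$ by its expectation yields (4).

### 2.3 Regret Bound Analysis

Write $c_\kappa=\kappa^{5/2}/200$.

**Theorem 1 (Minimax Regret for Every Interference Map).** *For every $W$ and every design, $\mathcal R\ge c_\kappa\Psi$. Under (D1), the estimator (4) satisfies $\mathbb E\|\hat\tau-\tau\|_1\le3\Psi$, and hence*
$$c_\kappa\Psi\ \le\ \mathcal R\ \le\ 3\Psi .$$

Under independent treatments, the optimal policy is therefore learnable if and only if $\Psi\to0$. No sparsity, clustering or mixing condition is needed, and one estimate serves all costs and budgets.

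In observational studies $e$ must be estimated. In that case, solve (3) and form (4) with $G$ replaced by $WW^\top/4$ and $x$ replaced by $W\hat z$, where
$$\hat z_j=\frac14\Big(\frac{A_j}{\hat e_j}-\frac{1-A_j}{1-\hat e_j}\Big).$$

**Theorem 2 (Estimated Propensity Scores).** *Assume (D1)–(D2), and let $\hat e\in[\eta,1-\eta]^J$ be any function of the data. With $\Psi$ evaluated at the true design, the resulting estimator satisfies*
$$\mathbb E\|\hat\tau-\tau\|_1\le\Big\{\frac3{\sqrt{2\eta}}+\frac{(\mathbb E\|\hat e-e\|^2)^{1/2}}{\eta^2}\Big\}\Psi .$$

Suppose the propensity scores are uniformly Lipschitz in a parameter estimated with mean squared error $O(1/J)$. Then $\mathbb E\|\hat e-e\|^2=O(1)$, and the minimax rate is retained without sample splitting.

**Remark 1.** Outcome models can still help. Given fixed guesses $\tilde a$ and $\tilde b$, apply the estimator to $Y-\tilde a-\tilde b\circ\bar A$ and add $W^\top\tilde b/n$. By linearity, both upper bounds are multiplied by the larger of $\|b-\tilde b\|_n$ and $(\mathbb E\|a+\epsilon-\tilde a\|_n^2)^{1/2}$.

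**Remark 2.** It is essential that a community's slope be the same for pollution from every source. Suppose the rows of $W$ sum to one and the budget does not bind. If slopes could depend on the source, we could take $Y_i=\sum_jW_{ij}U_j(A_j)$, with all $U_j(0),U_j(1)$ independent and uniform on $[0,1]$. The data then say nothing about $U_j(1-A_j)$. Every rule has expected mean outcome at least $\mathbb E\min\{U_j(0),1/2\}=3/8$, while the oracle attains $1/3$. No map would permit learning.

## 3 The Best Possible Interference Map

We next ask how much interference can help. Let $\mathcal E$ be the minimax mean absolute error for estimating $\beta$ in the submodel of (O1) with a common slope, $b=\beta\mathbf 1$.

**Theorem 3 (Fourth-Root Barrier).** *Consider maps whose rows sum to one.*

*(a) For every such map and every design,*
$$\mathcal R\ge c_\kappa\max(n^{-1/4},J^{-1/2})\qquad\text{and}\qquad\mathcal R\cdot\mathcal E\ge\frac{c_\kappa}{200\sqrt n}.$$

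*(b) For all $n\ge1$ and $J\ge2$, some such map has $\mathcal R\le42\max(n^{-1/4},J^{-1/2})$ under independent fair coins.*

*(c) If every community is reached by just one plant, or if all rows of $W$ are equal, then $\mathcal R\ge c_\kappa$ for every design.*

The product inequality shows that the two goals conflict. Whenever a common slope can be estimated at rate $n^{-1/2}$ against an arbitrary baseline, the optimal policy is not learnable. Part (c) shows that communities need several sources, and that they must differ in their mix of sources.

## 4 Optimal Scrubber Policies under Power-Law Pollution Transport

### 4.1 Transport Model

We now let each plant emit a plume with decay exponent $\gamma\ge0$ and range $\rho$. Distance is measured in units of the spacing between plants. Fix a constant $\Gamma\ge1$.

**Spatial Assumptions**

**(S1)** *Locations:* The region $[0,N)^2$, with $N$ a power of two, is divided into $J=N^2$ unit cells. Each cell contains one plant and between $n/(\Gamma J)$ and $\Gamma n/J$ communities. Plant $j$ is at $z_j$, and community $i$ is at $s_i$.

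**(S2)** *Plumes:* For some $3\le\rho\le N$, we have $W_{ij}=k_j(s_i)/\max_{i'}\sum_lk_l(s_{i'})$. Each $k_j\in C^2(\mathbb R^2)$ is nonnegative, vanishes for $|s-z_j|\ge2\rho$, and satisfies
$$k_j(s)\ge\Gamma^{-1}(1+|s-z_j|)^{-\gamma}\quad\text{for }|s-z_j|\le\rho,$$
$$|\partial^\alpha k_j(s)|\le\Gamma(1+|s-z_j|)^{-\gamma-|\alpha|}\quad\text{for all }s\text{ and }|\alpha|\le2.$$

Plumes may be skewed by wind and may differ between plants. Taking $\rho=N$ allows every plant to reach every community. Below, the constants in $\lesssim$ and $\asymp$ depend only on $\gamma,\Gamma,\eta,\kappa$.

### 4.2 Policy Analysis

**Theorem 4 (Window of Learnability).** *Under (S1)–(S2) and (D1)–(D2),*
$$\mathcal R\asymp\begin{cases}1,&0\le\gamma\le1,\\ \rho^{-(\gamma-1)(2-\gamma)},&1<\gamma<2,\\ \log\log\rho/\log\rho,&\gamma=2,\\ 1,&\gamma>2.\end{cases}$$
*If $\gamma\ne1$, the lower bound holds for every design.*

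When $\gamma>2$, a fixed share of a plant's effect falls on nearby communities, whose exposures are driven by only a few treatments. When $\gamma\le1$, exposure is so smooth that a baseline trend can imitate it. Between these regimes, exposure varies sharply enough over short distances to reveal slopes, and each plant's effect averages over many such comparisons. The best exponent is $\gamma=3/2$, which gives regret of order $J^{-1/8}$ when $\rho=N$.

The rate depends on the data only through the range $\rho$. Adding communities or enlarging the region does not improve it.

The proof also gives a simple rate-optimal rule. Estimate each community's slope using the plant in its own cell as the instrument. Then, in evaluating plant $j$, discard the communities closest to it. The discarded disc has radius of order $\rho^{2-\gamma}$, or $\log\rho$ when $\gamma=2$.

### 4.3 The Critical Exponent

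The exponent $\gamma=1$ describes a conserved pollutant moving outward at constant speed in a layer of fixed depth. It is also the only exponent at which a better design improves the rate.

**Theorem 5 (Randomizing the Cluster Size).** *Assume (S1)–(S2) with $\gamma=1$. There is a design that draws a side length at random, and then treats the grid squares of that side by independent fair coins, for which*
$$\mathcal R\lesssim\frac{\log\log\rho}{\sqrt{\log\rho}}.$$
*Every design has $\mathcal R\gtrsim(\log\rho)^{-3/2}$.*

Consequently, as $\rho\to\infty$, some design makes the optimal policy learnable if and only if $1\le\gamma\le2$.

## 5 Discussion

Whether scrubber targeting needs an effect model is decided by the interference map and the design. Under independent treatments, a small $\Psi$ means that saturated A-Learning nearly matches an oracle who knows every community's slope. If $\Psi$ stays bounded away from zero, any guarantee of vanishing regret must rest on further assumptions, such as those of Kim et al. (2024).

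Several limitations remain. We retain a known map and linear responses. The upper bounds cover uniformly bounded baselines and slopes, but the lower bounds are proved for the mean-square class (O1). The constants are not optimized, and the bounds in Theorem 5 differ by about a factor $\log\rho$. Finally, this study is theoretical. We have not computed $\Psi$ for the transport matrix of Kim et al. (2024), which would be a natural next step.

## Appendix A: Proofs

### A.1 Helper Lemmas

Let $V=W\operatorname{Cov}(A)^{1/2}$, so that $G=VV^\top$. Write $\operatorname{dg}$ for the vector of diagonal entries of a matrix. For $M_1,\dots,M_J\in\mathbb R^{n\times J}$, define
$$r_j=w_j-\operatorname{dg}(M_jV^\top),\qquad q_j=\operatorname{tr}(M_j^\top SM_j)+r_j^\top Tr_j,\qquad\mathcal L(M;S,T)=\frac1n\sum_j\sqrt{q_j}.$$

**Lemma 1 (Duality).** *Let $S,T\succ0$ and $u_j=(T^{-1}+F_S)^{-1}w_j$. Then $\min_{M_j}q_j=w_j^\top u_j$, attained at $M_j=S^{-1}\operatorname{diag}(u_j)V$.*

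*Proof.* Drop the index $j$. Since $\|S^{-1/2}\operatorname{diag}(u)V\|_F^2=u^\top F_Su$, Cauchy–Schwarz gives, for every $M$,
$$u^\top w=u^\top r+\operatorname{tr}\{M^\top\operatorname{diag}(u)V\}\le\sqrt q\,\sqrt{u^\top(T^{-1}+F_S)u}=\sqrt{q\;u^\top w}.$$
For the stated $M$ we have $\operatorname{dg}(MV^\top)=F_Su$. Hence $r=T^{-1}u$ and $q=u^\top F_Su+u^\top T^{-1}u=u^\top w$. ∎

The objective in (3) is thus $\psi(S,T)=\min_M\mathcal L(M;S,T)$. Each $\mathcal L(M;\cdot,\cdot)$ is concave, so $\psi$ is concave.

Under (D1), put $d_k=e_k(1-e_k)$ and $\xi_k=(A_k-e_k)/\sqrt{d_k}$. Then $x=V\xi$ and $Y=m+b\circ x$, where $m=a+\epsilon+b\circ We$ is independent of $A$ and $\mathbb E\|m\|_n^2\le4$.

**Lemma 2 (Bilinear Estimators).** *Assume (D1), and let $\hat\tau_j=Y^\top M_j\xi/n$ for fixed matrices $M_j$. Then $n(\tau_j-\mathbb E\hat\tau_j)=b^\top r_j$ and*
$$n\operatorname{sd}(\hat\tau_j)\le\big(\mathbb E\|M_j^\top m\|^2\big)^{1/2}+\Big(\sum_k\|M_j^\top(b\circ w_k)\|^2\Big)^{1/2}.\tag{5}$$
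*Moreover, $\mathbb E\|\hat\tau-\tau\|_1\le3\max_{S,T\in\mathcal K}\mathcal L(M;S,T)$.*

*Proof.* With $U=W^\top\operatorname{diag}(b)M_j$,
$$n\hat\tau_j=m^\top M_j\xi+\sum_{k,l}\sqrt{d_k}\,U_{kl}\,\xi_k\xi_l .$$
The first term has mean zero and variance $\mathbb E\|M_j^\top m\|^2$. The second has mean $b^\top\operatorname{dg}(M_jV^\top)$. The variables $\xi_k\xi_l$ with $k\le l$ are uncorrelated, $d_k\operatorname{Var}(\xi_k^2)=(1-2e_k)^2\le1$, and $d_k\le1/4$. So the variance of the second term is at most
$$\sum_kU_{kk}^2+\sum_{k<l}\big(\sqrt{d_k}\,U_{kl}+\sqrt{d_l}\,U_{lk}\big)^2\le\|U\|_F^2 .$$
This proves (5). Now take
$$S=I+\tfrac16\,\mathbb E\,mm^\top+\tfrac13\sum_k(b\circ w_k)(b\circ w_k)^\top,\qquad T=I+bb^\top.$$
Both lie in $\mathcal K$, because $\sum_kW_{ik}^2\le1$. Applying $(\sqrt{v_1}+\sqrt{v_2})^2\le9(v_1/6+v_2/3)$ to (5) and adding the squared bias gives $n^2\mathbb E(\hat\tau_j-\tau_j)^2\le9q_j$. Take square roots and sum over $j$. ∎

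**Lemma 3 (Hidden Slopes).** *Fix any design. Let $S\in\mathcal K$, and let $B$ be a matrix with $n$ rows such that $\|B\|_F^2\le2n$ and $B^\top F_SB\preceq\Lambda I$ for some $\Lambda\ge1$. Then*
$$\mathcal R\ge\frac{c_\kappa}{\sqrt\Lambda}\cdot\frac1n\sum_j\|B^\top w_j\|.$$
*The bound holds even in the submodel where $\epsilon=0$ and $b$ lies in the range of $B$.*

*Proof.* Rescaling $B$, assume $\Lambda=1$. Put $\delta=\kappa/2$ and $t=\sqrt\kappa/10$. Independently of each other and of $A$, draw $g\sim N(0,I)$ and $m\sim N(0,t^2S)$. Set $b=t\delta Bg$ and $a=m-b\circ We$. Then $\tau_j\sim N(0,\sigma_j^2)$ with $\sigma_j=t\delta\|B^\top w_j\|/n$. Write $\sigma=\sum_j\sigma_j$.

We have $Y=m+Ug$ with $U=t\delta\operatorname{diag}(x)B$. Given $A$, the posterior mean $\mathbb E[g\mid A,Y]$ is centered Gaussian with covariance
$$U^\top(t^2S+UU^\top)^{-1}U\preceq t^{-2}U^\top S^{-1}U .$$
The right side has expectation $\delta^2B^\top F_SB\preceq\delta^2I$. Let $\bar\tau_j=\mathbb E[\tau_j\mid A,Y]$. By Jensen's inequality, every rule satisfies
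$$\mathbb E\,\tau^\top\hat\pi=\mathbb E\,\bar\tau^\top\hat\pi\ge\sum_j\mathbb E\min(\bar\tau_j,0)\ge-\delta\sigma/\sqrt{2\pi}.$$
The policy with entries $\kappa\mathbf 1\{\tau_j<0\}$ is feasible and has expected value $-\kappa\sigma/\sqrt{2\pi}$. The Bayes regret is therefore at least $\kappa\sigma/(2\sqrt{2\pi})\ge0.19\,\kappa\sigma$.

It remains to enforce (O1), which holds on the event $\Omega=\{\|m\|_n+\|b\|_n\le1\}$. A centered Gaussian vector satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. The Markov and Minkowski inequalities then give
$$\mathbb P(\Omega^c)\le12\,t^4(1+\delta)^4\le(0.08\,\kappa)^2 .$$
Regret is at most $\|\tau\|_1$, and $\mathbb E\|\tau\|_1^2\le\sigma^2$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $0.08\,\kappa\sigma$ to the Bayes regret. Hence $\mathcal R\ge\kappa\sigma/10$, which is the claim. ∎

We will also use the following fact. If $S\succeq0$ and $v$ has at most $p$ nonzero entries, then
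$$v^\top Sv\le\Big(\sum_i|v_i|\sqrt{S_{ii}}\Big)^2\le p\sum_iv_i^2S_{ii}.\tag{6}$$

### A.2 Proof of Theorem 1

Let $(S_*,T_*)$ attain (3). For the lower bound, apply Lemma 3 with $S=S_*$, $B=(T_*^{-1}+F_{S_*})^{-1/2}$ and $\Lambda=1$. This is allowed because $\|B\|_F^2\le\operatorname{tr}T_*\le2n$.

For the upper bound, discard the zero columns of $W$, for which $\hat\tau_j=\tau_j=0$. Let $M^*$ be the minimizer in Lemma 1 at $(S_*,T_*)$. Then $Y^\top M_j^*\xi=u_j^\top(x\circ S_*^{-1}Y)=w_j^\top\hat b$, so (4) is the estimator of Lemma 2 for $M^*$.

On the open set of positive definite pairs, $\mathcal L(M^*;\cdot,\cdot)$ and $\psi$ are differentiable. The first dominates the second, with equality at $(S_*,T_*)$, so their gradients agree there. That point maximizes $\psi$ on the convex set $\mathcal K^2$. It therefore satisfies the first-order condition for maximizing the concave function $\mathcal L(M^*;\cdot,\cdot)$ on $\mathcal K^2$. Hence
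$$\max_{S,T\in\mathcal K}\mathcal L(M^*;S,T)=\Psi.\tag{7}$$
Lemma 2 and (1) complete the proof. ∎

### A.3 Proof of Theorem 2

Let $\Psi_\circ$ and $M^\circ$ be the value and the matrices in (7) for independent fair coins, where $V_\circ=W/2$. Since $G\preceq WW^\top/4$, the Schur product theorem gives $\Psi_\circ\le\Psi$. The estimator is $\hat\tau_j=Y^\top M_j^\circ(2\hat z)/n$.

First replace $\hat e$ by $e$. Then $2\hat z_k$ becomes $\xi_k/(2\sqrt{d_k})$, and we obtain the estimator of Lemma 2 with $M_j=M_j^\circ\operatorname{diag}\{1/(2\sqrt{d_k})\}$. We have $M_jV^\top=M_j^\circ V_\circ^\top$, so $r_j$ is unchanged. Since $4d_k\ge2\eta$, the trace term of $q_j$ grows by at most the factor $1/(2\eta)$. The expected $\ell_1$ error of this estimator is thus at most $3\Psi_\circ/\sqrt{2\eta}$.

Restoring $\hat e$ changes $2\hat z$ by a vector of norm at most $\|\hat e-e\|/(2\eta^2)$. By Cauchy–Schwarz, the expected $\ell_1$ change in $\hat\tau$ is at most
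$$\frac{(\mathbb E\|\hat e-e\|^2)^{1/2}}{2\eta^2}\cdot\frac1n\sum_j\big(\mathbb E\|M_j^{\circ\top}Y\|^2\big)^{1/2}.$$
Since $I+\mathbb E\,YY^\top/4\in\mathcal K$, equation (7) bounds the second factor by $2\Psi_\circ$. ∎

### A.4 Proof of Theorem 3

**(a)** Let $\nu=n^{-1}\sum_j\|w_j\|$. Since $\sum_j\|w_j\|_1=n$ and $\|W\|_F^2\le n$, we have $n^{-1/2}\le\nu\le\sqrt{J/n}$. Lemma 3 with $S=B=I$ and $\Lambda=1$ gives
$$\mathcal R\ge c_\kappa\nu.\tag{8}$$

Next let $U$ have columns $w_j/\sqrt{\nu\|w_j\|}$, omitting those with $w_j=0$. Then $S=I+UU^\top\in\mathcal K$. Also $x=Uy$ with $y_j=\sqrt{\nu\|w_j\|}\,(A_j-e_j)$, so $x^\top S^{-1}x\le\|y\|^2\le n\nu^2$. Lemma 3 with $B=\mathbf 1$ and $\Lambda=n\nu^2$ gives
$$\mathcal R\ge\frac{c_\kappa}{\sqrt n\,\nu}\ge c_\kappa J^{-1/2}.\tag{9}$$
Multiplying (8) by the first inequality in (9) gives $\mathcal R\ge c_\kappa n^{-1/4}$.

The bound (9) holds in the common-slope submodel. There, by (1), an estimate $\hat\beta$ yields a policy with regret at most $|\hat\beta-\beta|$. Applying (9) with $\kappa=1$ gives $\mathcal E\ge1/(200\sqrt n\,\nu)$. Multiplying by (8) proves the product inequality.

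**(b)** Let $K=\min(\lfloor J/2\rfloor,\lfloor\sqrt n\rfloor)$, so that $K\ge\min(J,\sqrt n)/3$. Arrange the communities in a $K\times K$ array of groups, each of size at most $2n/K^2$. Give each community weight $1/2$ on its row plant and $1/2$ on its column plant. The other $J-2K$ plants have zero columns.

If community $i$ is reached by plants $j$ and $l\ne j$, set $(M_j)_{il}=2$. Set all other entries to zero. Since $V_{il}=1/4$, every $r_j$ vanishes. By (6),
$$\sum_jq_j\le4\cdot\frac{2n}{K^2}\cdot2\operatorname{tr}S\le\frac{32n^2}{K^2}.$$
Only $2K$ terms are nonzero, so $\mathcal L\le8/\sqrt K$. Lemma 2 and (1) give $\mathcal R\le24/\sqrt K$, and $24\sqrt3<42$.

**(c)** If all rows are equal, then $\nu=n^{-1/2}$ and (9) applies. If each row has one nonzero entry, take $B=W$ and $S=I+WW^\top$. Then $(Wg)\circ x=W\{g\circ(A-e)\}$, so (2) gives $B^\top F_SB\preceq I$. Also $\sum_j\|W^\top w_j\|=n$, and Lemma 3 applies. ∎

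### A.5 Proof of Theorem 4

Let $D_{ij}=|s_i-z_j|$, $Z(t)=1+\int_1^tu^{1-\gamma}\,du$ and $Z=Z(\rho)$. For $2\le t\le2N$, a disc of radius $t$ centered in the region contains $\asymp t^2$ plants and $\asymp t^2n/J$ communities. Summation by parts gives
$$\sum_{j:D_{ij}\le t}(1+D_{ij})^{-\gamma}\asymp Z(t),\qquad\sum_{i:D_{ij}\le t}(1+D_{ij})^{-\gamma}\asymp\frac nJZ(t).\tag{10}$$
In particular, the normalizing constant in (S2) is $\asymp Z$.

Set $L_*=\min(\rho,2Z)$. We show that $\mathcal R\asymp Z(L_*)/Z$. This is the stated rate, because $L_*=\rho$ for $\gamma\le1$, $L_*\asymp Z$ for $1<\gamma\le2$, and $Z\asymp1$ for $\gamma>2$.

**Upper bound.** Since $\mathcal R\le1$, only $1<\gamma\le2$ needs proof. Let $j(i)$ be the plant in the cell of community $i$, so that $V_{i,j(i)}\gtrsim1/Z$. Set
$$(M_j)_{i,j(i)}=\mathbf 1\{D_{ij}>L_*\}\,W_{ij}/V_{i,j(i)},$$
with all other entries zero. These entries are $\lesssim D_{ij}^{-\gamma}$, and each column of $M_j$ has $\lesssim n/J$ of them. For $S\in\mathcal K$, (6) gives
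$$\sum_j\operatorname{tr}(M_j^\top SM_j)\lesssim\frac nJ\sum_iS_{ii}\sum_{j:D_{ij}>L_*}D_{ij}^{-2\gamma}\lesssim\frac{n^2}JL_*^{2-2\gamma}.$$
Also $(r_j)_i=W_{ij}\mathbf 1\{D_{ij}\le L_*\}$. For $T\in\mathcal K$, (6) and (10) give
$$\sum_j(r_j^\top Tr_j)^{1/2}\le\sum_i\sqrt{T_{ii}}\sum_j(r_j)_i\lesssim nZ(L_*)/Z .$$
Thus $\mathcal L\lesssim L_*^{1-\gamma}+Z(L_*)/Z$. Finally $L_*^{1-\gamma}\asymp L_*^{2-\gamma}/Z\lesssim Z(L_*)/Z$. Apply Lemma 2 and (1).

**Lower bound.** Fix any $L\in[2,\rho]$. We construct $B$ and $S$ for Lemma 3.

*Step 1: slopes.* Let $\phi:\mathbb R^2\to[0,1]$ be smooth, equal to one for $|s|\le2$ and zero for $|s|\ge3$. Set $B_{iy}=\phi(s_i/L-y)/7$, for the finitely many $y\in\mathbb Z^2$ whose bump meets the region. At most 49 bumps overlap at any point, so $\|B\|_F^2\le n$. For each $j$, some bump equals one on the disc of radius $L$ about $z_j$. By (10),
$$\frac1n\sum_j\|B^\top w_j\|\gtrsim Z(L)/Z.\tag{11}$$
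The vector $Bg$ consists of the values at the $s_i$ of $b_g(s)=\frac17\sum_yg_y\phi(s/L-y)$. Bounded overlap gives $\int|\partial^\alpha b_g|^2\lesssim L^{2-2|\alpha|}\|g\|^2$ for $|\alpha|\le2$.

*Step 2: baselines.* Let $f$ be the probability density on $\mathbb R^2$ proportional to $(1+|\omega|^4)^{-1}$. Define
$$(S_\ell)_{ii'}=\int e^{\mathrm i\,\omega\cdot(s_i-s_{i'})/\ell}f(\omega)\,d\omega,\qquad\mathcal N_\ell(u)^2=\ell^{-2}\int\big\{u^2+\ell^4(\Delta u)^2\big\}.$$
The matrix $S_\ell$ is positive semidefinite with unit diagonal. For $u\in C_c^2(\mathbb R^2)$, Fourier inversion, Cauchy–Schwarz and Plancherel's theorem give
$$\Big|\sum_iv_iu(s_i)\Big|\lesssim(v^\top S_\ell v)^{1/2}\mathcal N_\ell(u)\qquad\text{for all }v\in\mathbb R^n .$$
So if $S\succ0$ and $S\succeq pS_\ell$, the vector $\mathbf u=(u(s_i))_i$ satisfies
$$(\mathbf u^\top S^{-1}\mathbf u)^{1/2}\lesssim p^{-1/2}\mathcal N_\ell(u).\tag{12}$$

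*Step 3: exposures.* A smooth dyadic partition of unity centered at $z_j$ gives $k_j=\sum_tk_{j,t}$, where $t=1,2,4,\dots$ runs up to $4\rho$. Each $k_{j,t}$ is supported within distance $2t$ of $z_j$ and satisfies $|\partial^\alpha k_{j,t}|\lesssim t^{-\gamma-|\alpha|}$.

Accordingly $x_i=\sum_tX_t(s_i)$, where $X_t$ is $\sum_j(A_j-e_j)k_{j,t}$ divided by the normalizing constant. At each point, $O(t^2)$ terms of this sum are nonzero. Hence
$$\big(\mathbb E|\partial^\alpha X_t(s)|^2\big)^{1/2}\lesssim t^{\theta-\gamma-|\alpha|}/Z,\qquad|\alpha|\le2,$$
where we may take $\theta=2$ for any design and $\theta=1$ under (D1). With $\ell=\min(t,L)$, the Leibniz rule gives
$$\big(\mathbb E\,\mathcal N_\ell(b_gX_t)^2\big)^{1/2}\lesssim\frac L\ell\cdot\frac{t^{\theta-\gamma}}Z\,\|g\|.\tag{13}$$

*Step 4: information.* For dyadic $t\le L$, choose weights $p_t\propto t^{2(\theta-1-\gamma)/3}$ that sum to one. Put
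$$S=I+\tfrac12S_L+\tfrac12\sum_{t\le L}p_tS_t\in\mathcal K .$$
By (2), (12), (13) and Minkowski's inequality,
$$\frac{(g^\top B^\top F_SBg)^{1/2}}{\|g\|}\lesssim\frac LZ\Big(\sum_{t\le L}t^{2(\theta-1-\gamma)/3}\Big)^{3/2}+\frac1Z\sum_{L<t\le4\rho}t^{2-\gamma},\tag{14}$$
with both sums over dyadic $t$. The second term is always $O(1)$. At $L=L_*$ the first term is also $O(1)$, in each of the following cases.

- If $\gamma>1$ and $\theta=2$, or if $\gamma=\theta=1$, the sum is bounded and $L\le2Z$.
- If $\gamma<1$ and $\theta=2$, the term is $\lesssim\rho^{2-\gamma}/Z\lesssim1$.

Lemma 3 therefore applies with $\Lambda=O(1)$, and (11) gives $\mathcal R\gtrsim Z(L_*)/Z$. Independence was used only for $\gamma=1$. ∎

### A.6 Proof of Theorem 5

Here $Z(t)=t$. For the lower bound, take $\theta=2$ and $L=\max\{2,\rho(\log\rho)^{-3/2}\}$ in (14). The right side is $O(1)$, so Lemma 3 and (11) give $\mathcal R\gtrsim L/\rho$.

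For the upper bound we may assume that $\rho$ is large.

**Design.** Let $\lambda$ be the least power of two with $\lambda\ge\log^2\rho$. Let $h$ be the largest integer with $\lambda^{h+1}\le\sqrt\rho$, so that $h\asymp\log\rho/\log\log\rho$. Draw $t$ uniformly from $\{\lambda,\dots,\lambda^h\}$. For each grid square $Q$ of side $t$, draw an independent fair sign $\xi_Q$, and treat the plants in $Q$ if $\xi_Q=1$. A rule may use $t$, since it can redraw $t$ from its conditional law given $A$.

Let $P_t$ be the orthogonal projection of $\mathbb R^n$ that averages over the communities in each square of side $t$. The grids are nested, so the matrices $\Delta_t=P_t-P_{\lambda t}$, for $t=1,\lambda,\dots,\lambda^h$, are mutually orthogonal projections. Hence, averaging over the draw of $t$,
$$\mathbb E_t\|\Delta_tv\|_n^2\le\|v\|_n^2/h,\qquad\mathbb E_t\|\Delta_{t/\lambda}v\|_n^2\le\|v\|_n^2/h.\tag{15}$$

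**Estimator.** Condition on $t$. The squares act as independent intervention units, with columns $w_Q=\sum_{j:z_j\in Q}w_j$ and entries $W_{iQ}$. Write $\operatorname{av}_Q$ for the average over communities in $Q$, and put $\bar w_Q=\operatorname{av}_Qw_Q$. From (S2),
$$\bar w_Q\asymp\frac t\rho,\qquad W_{iQ}\lesssim\frac{t^2}{\rho\{t+\operatorname{dist}(s_i,Q)\}},\qquad\sum_j|W_{ij}-W_{i'j}|\lesssim|s_i-s_{i'}|\frac{\log\rho}\rho.\tag{16}$$
The last bound uses $\sum_j|\nabla k_j|\lesssim\log\rho$. Let $\tilde W_{ij}=W_{ij}\mathbf 1\{D_{ij}>\rho/\log\rho\}$, and define
$$\hat b_i=2\xi_Q(\Delta_tY)_i/\bar w_Q\quad\text{for }s_i\in Q,\qquad\hat\tau=\tilde W^\top\hat b/n .$$

**Bias.** Let $Q^+$ be the square of side $\lambda t$ containing $Q$. Since $\mathbb E[\xi_QY]=b\circ w_Q/2$, the value of $\mathbb E\hat b-P_tb$ on $Q$ is
$$\frac{\operatorname{av}_Q(\Delta_{t/\lambda}b\circ w_Q)+\operatorname{av}_Q\{b\circ(I-P_{t/\lambda})w_Q\}-\operatorname{av}_{Q^+}(b\circ w_Q)}{\bar w_Q}.$$
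By (16), with Cauchy–Schwarz for the last term, the three contributions are at most constant multiples of
$$\operatorname{av}_Q|\Delta_{t/\lambda}b|,\qquad\frac{\log\rho}\lambda\operatorname{av}_Q|b|,\qquad\frac{\sqrt{\log\lambda}}\lambda\,\{\operatorname{av}_{Q^+}(b\circ b)\}^{1/2}.$$
Therefore $\|\mathbb E\hat b-P_tb\|_n\lesssim\|\Delta_{t/\lambda}b\|_n+1/\log\rho$. Next,
$$n(\mathbb E\hat\tau-\tau)=\tilde W^\top(\mathbb E\hat b-P_tb)+(\tilde W-W)^\top P_tb+(P_tW-W)^\top b.$$
By (10) and (16), the absolute row sums of $\tilde W$, $\tilde W-W$ and $P_tW-W$ are at most $1$, $O(1/\log\rho)$ and $O(t\log\rho/\rho)$, respectively. Since $t\le\sqrt\rho$,
$$\|\mathbb E\hat\tau-\tau\|_1\lesssim\|\Delta_{t/\lambda}b\|_n+1/\log\rho.\tag{17}$$

**Variance.** We have $n\hat\tau_j=Y^\top\Delta_tU_j\xi$, where $(U_j)_{iQ}=2\cdot\mathbf 1\{s_i\in Q\}\tilde W_{ij}/\bar w_Q$. Each column of $U_j$ has $\lesssim t^2n/J$ nonzero entries. These are $\lesssim1/(tD_{ij})$ and occur only when $\rho/\log\rho<D_{ij}\le2\rho$. By Cauchy–Schwarz, every $v\in\mathbb R^n$ satisfies
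$$\sum_j\|U_j^\top v\|^2\lesssim\frac nJ\,\|v\|^2\log\log\rho .$$
The proof of (5) applies to any fixed matrix. Use it for $\Delta_tU_j$, with the squares as intervention units. By (16), $\sum_Q\|b\circ w_Q\|_n^2\lesssim t/\rho\le\rho^{-1/2}$. It follows that
$$\sum_j\operatorname{sd}(\hat\tau_j)\lesssim\sqrt{\log\log\rho}\,\Big\{\big(\mathbb E\|\Delta_tm\|_n^2\big)^{1/2}+\rho^{-1/4}\Big\},\tag{18}$$
where $m=a+\epsilon+b\circ W\mathbf 1/2$ does not depend on $t$.

Add (17) and (18), and average over $t$ using (15). This gives
$$\mathbb E\|\hat\tau-\tau\|_1\lesssim\sqrt{\frac{\log\log\rho}h}+\frac1{\log\rho}\lesssim\frac{\log\log\rho}{\sqrt{\log\rho}},$$
and (1) completes the proof. ∎
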